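# Min-Power Symmetric Connectivity in Near-Linear Time: A Deterministic $(19/13+\varepsilon)$-Approximation

Claude

*Autonomous unpublished manuscript*

Abstract—**We consider choosing transmission powers in an ad hoc wireless network so that the bidirectional links connect all nodes at small total power. For $n$ nodes and $m$ possible links with arbitrary symmetric nonnegative power requirements, we give (1) for every fixed $\varepsilon>0$, a deterministic $(19/13+\varepsilon)$-approximation algorithm running in $O(m\log n)$ time with unit-cost arithmetic; (2) a potential function on weighted trees that yields the factor $19/13<1.462$. The best previously published factor, $3/2+\varepsilon$, needs randomized rounding of linear programs whose size is a polynomial of degree growing with $1/\varepsilon$. In near-linear time we know of no earlier factor below 2 for general requirements. The constant in our running time grows very quickly with $1/\varepsilon$, so the result is a theoretical one.**

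## INTRODUCTION

The nodes of an ad hoc wireless network communicate without fixed infrastructure and usually run on batteries. A node can save energy by lowering its transmission power and letting other nodes relay its messages, provided that the network stays connected. Protocols that acknowledge each packet also need every link to work in both directions.

The power needed for a link depends on distance, obstacles and the environment. We assume only that it is the same in both directions. The input is a connected simple graph $G=(V,E,c)$ with $n$ nodes and $m$ edges, where $c(uv)\ge 0$ is the power requirement of the link $uv$. Pairs outside $E$ cannot be linked. A *range assignment* $r:V\to R_+$ establishes $uv\in E$ if $r(u)\ge c(uv)$ and $r(v)\ge c(uv)$.

MIN-POWER SYMMETRIC CONNECTIVITY: Given $G$, find a range assignment of minimum total $\sum_v r(v)$ whose established links connect $V$.

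The problem is NP-hard (see [1], [2]). A minimum spanning tree (MST) gives a 2-approximation in $O(m\log n)$ time [3], and the known algorithms with better factors are considerably slower. We show that a factor below all of theirs can be reached within the same asymptotic time. Our contributions are the following:

- We reduce the problem, in $O(m\log n)$ time and with an arbitrarily small fixed loss, to connecting groups of nodes by edges of bounded integer cost (Section I).
- We construct, for every weighted tree, a submodular potential whose marginal values pay for the part of the tree still in use. The potential is at most $19/13$ times the power of the tree (Section II).
- We give a local search on this potential that needs only a constant number of rounds, each of near-linear time. The result is a deterministic $(19/13+\varepsilon)$-approximation in $O(m\log n)$ time for every fixed $\varepsilon>0$ (Section III).

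### A. Related Work

Călinescu, Măndoiu, and Zelikovsky [4] obtained the first factors below 2. Althaus et al. [1] proved that every tree splits into single edges and pairs of adjacent edges whose total power is at most $5/3$ times that of the tree. This gives factor $5/3+\varepsilon$ through a spanning problem in 3-uniform hypergraphs, and factor $11/6$ for a greedy algorithm.

Grandoni [5] reached expected factor $3/2+\varepsilon$, matching what was known for costs in $\{0,1\}$ [6]. His algorithm uses the iterative randomized rounding of Byrka et al. [7]. It repeatedly solves a linear program with variables for all sets of at most $k$ nodes, where $k$ grows with $1/\varepsilon$. For the special case of two power levels, factors $7/4$ [8] and $5/3$ [9] are known in almost linear time.

Our proof uses ideas from four lines of work.

1. Li, Zeng, Zhang, and Zhang [10] reduce STEINER TREE to a bounded cost ratio by shifting thresholds. They then cover the terminals by trees of constant size, buying only what is needed to join new terminals to those covered earlier. We use the same framework for power costs, with local search in place of their linear program.

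2. Local search with a harmonic potential, whose marginal values act as prices, is due to Traub and Zenklusen [11] for STEINER TREE and to Gupta, Lee, and Li [12] for set cover. The passage from a set function to such a potential is that of Hart and Mas-Colell [13].

3. Hajiaghayi and Hajiaghayi [14] lower a harmonic potential for STEINER TREE by anticipating later rerouting, using a decomposition into chains. Our saving has a similar origin, although the rerouting and the potential are different. Our potential mixes a new term with the one underlying Grandoni's analysis [5].

4. We search for small trees by color coding [15], derandomized as in [16].

## I. REDUCTION TO BOUNDED COSTS

For an edge set $F$, the power of a node is the largest cost of an incident edge of $F$, or 0 if there is none. The *power* $p(F)$ is the sum of the node powers. The problem is equivalent to finding a spanning tree of minimum power, and we write $OPT$ for this minimum.

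The function $p$ is monotone and subadditive, and $p(F)\le 2c(F)$. For a tree $T$ we also have $c(T)\le p(T)$: root $T$ and charge each edge to its lower endpoint. Arithmetic operations and comparisons on costs are counted at unit cost.

*Theorem 1:* For every fixed $\varepsilon>0$, MIN-POWER SYMMETRIC CONNECTIVITY has a deterministic $(19/13+\varepsilon)$-approximation algorithm running in $O(m\log n)$ time.

A *grouped instance* is a graph with integer edge costs in $\{1,\dots,W\}$ whose nodes are partitioned into $N\ge2$ *groups*. A *solution* is an edge set that connects the graph after each group is contracted, and we assume that one exists. The goal is to minimize its power, measured at the nodes before contraction. The *size* of the instance is its number of nodes plus edges.

*Lemma 1:* Fix an integer $q\ge2$ and let $W=q^{q+1}$. Suppose that grouped instances of size $s$ have a deterministic $\alpha$-approximation running in $O(s\log s)$ time. Then MIN-POWER SYMMETRIC CONNECTIVITY has a deterministic $O(m\log n)$-time algorithm with factor
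$$\alpha(1+1/q)(1+10/q)+1/q .$$

*Proof:* Compute an MST $M$, and return it if its cost is 0. Otherwise scale the costs so that the largest cost in $M$ is 1. Then $1\le c(M)\le OPT$.

For a shift $\sigma\in\{0,\dots,q-1\}$ and an integer $j$, let $\tau_j=q^{\sigma+jq}$. Let $G_j$ be the spanning subgraph formed by the edges of cost below $\tau_j$, and let $E_j$ be the set of edges with cost in $[\tau_j,\tau_{j+1})$. A set $F\subseteq E_j$ *completes level $j$* if $G_j+F$ has the same components as $G_{j+1}$. Let $OPT_j$ be the least power of such a set.

Completing a level is a grouped instance. Keep the edges of $E_j$ that join different components of $G_j$, and skip the level if there are none. Group their endpoints by the components of $G_j$. Pick one group from each component of $G_{j+1}$ that contains a group, and merge the picked groups. Finally, replace each cost $c$ by $\lceil qc/\tau_j\rceil\le W$, which loses a factor of at most $1+1/q$.

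Let $j_0$ be the largest $j$ with $\tau_j\le 1/(qn)$. The algorithm takes all edges of $G_{j_0}$, at power at most $1/q\le OPT/q$. It then approximately completes each of the $O(\log n)$ levels $j\ge j_0$ with $\tau_j\le1$. The union is connected. The algorithm tries all $q$ shifts and returns a spanning tree of the best union. For each shift the grouped instances have total size $O(m)$, and they are built in $O(m\log n)$ time by sorting and union-find.

It remains to find a shift with $\sum_j OPT_j\le(1+10/q)OPT$. Let $T$ be an optimal tree, and let $D$ consist of the edges of $T\cup M$ with cost in $[\tau_j/q,\tau_j)$ for some $j$. An edge belongs to $D$ for at most one shift, so some shift has $c(D)\le 2\,OPT/q$. Fix that shift.

Let $t_j$ be the number of edges of $T$ with cost at least $\tau_{j+1}$. The graph $G_j+((T\cup D)\cap E_j)$ has at most $t_j+1$ components. The edges of $M$ in $G_{j+1}$ span the components of $G_{j+1}$. So at most $t_j$ further edges of $(M\cap E_j)\setminus D$ complete the level, and each costs less than $\tau_{j+1}/q$. Hence
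$$OPT_j\le p\big((T\setminus D)\cap E_j\big)+2c(D\cap E_j)+2t_j\tau_{j+1}/q. \tag{1}$$

The thresholds not exceeding a number $x$ sum to at most $2x$. Consider a node of power $x$ in $T$. It contributes at most $x$ to the first term of (1) in the level containing $x$, at most $\tau_{j+1}/q$ in each lower level $j$, and nothing in higher levels. The first terms therefore sum to at most $(1+2/q)OPT$. The second terms sum to at most $4\,OPT/q$, and the third terms to at most $4c(T)/q\le4\,OPT/q$. ■

## II. A POTENTIAL FUNCTION FOR TREES

Our algorithm covers the groups by small trees. A tree has to serve only those of its nodes that other trees do not already serve. The following definition measures what this costs.

Let $K$ be a rooted tree with nonnegative edge costs, and let $U\subseteq V(K)$. An edge set $F\subseteq E(K)$ *anchors* $U$ if it joins each node of $U$ to the root or to a node outside $U$. Let $f_K(U)$ be the least power of such a set. A set that anchors $U$ also anchors every subset of $U$, so $f_K$ is monotone.

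*Theorem 2:* For every such tree $K$ there is a monotone submodular function $\Phi_K$ on the subsets of $V(K)$, with $\Phi_K(\emptyset)=0$, such that
$$\sum_{v\in U}\big(\Phi_K(U)-\Phi_K(U-v)\big)\ge f_K(U)\quad\text{for all }U, \tag{2}$$
$$\Phi_K(V(K))\le\tfrac{19}{13}\,p(K). \tag{3}$$
If $K$ has integer costs and at most $k$ nodes, all values of $\Phi_K$ are multiples of $1/(13\,k!)$.

*Proof:* There are four steps. We first define two counting functions at each cost threshold. Next we show that they bound the power of two ways of anchoring $U$. We then turn a mixture of the two into a potential, and finally we evaluate this potential on $V(K)$.

*Step 1: Two counting functions.* For $\theta\ge0$, call an edge *heavy* if its cost exceeds $\theta$. Let $\mathcal Q_\theta$ be the set of components with at least two nodes formed by the heavy edges. The power of any edge set is the integral over $\theta$ of the number of nodes incident to its heavy edges. In particular,
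$$p(K)=\int_0^\infty\sum_{Q\in\mathcal Q_\theta}|Q|\,d\theta, \tag{4}$$
where $|Q|$ counts nodes.

Each $Q\in\mathcal Q_\theta$ is rooted at its highest node. For the rest of this step, children and leaves are taken in $Q$. A node is *branching* if it has at least two children. Working upward, we give each non-leaf a *preferred* child:

- if it has a branching child, prefer one such child;
- otherwise, prefer a child from which the path of preferred children to a leaf is longest.

The maximal paths of preferred children partition the nodes of $Q$ into *chains*, each ending at a leaf. The chain containing the root of $Q$ is the *main* chain, and the others are *side* chains.

Let $S_v$ consist of $v$ and its children. Let $I_v$ be $S_v$ together with the parent of $v$ if $v$ is a preferred child, and let $I_v=S_v$ otherwise. For a side chain $z_1,\dots,z_\ell$, listed downward, let $z_0$ be the parent of $z_1$. Associate with this chain the set
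$$J=\{z_0,\dots,z_{\ell-1}\}\ \text{ if }\ell\ge2,\qquad J=\{z_0,z_1\}\ \text{ if }\ell=1 .$$
Write $L_Q$ for the set of leaves and $[\cdot]$ for the indicator of a condition. Define
$$X_Q(U)=\sum_{v\in Q}[S_v\cap U\ne\emptyset],$$
$$Y_Q(U)=|U\cap Q|+|U\cap L_Q|+\sum_{v\in Q}[I_v\cap U\ne\emptyset]-\sum_J[J\subseteq U],$$
where the last sum has one term per side chain.

*Step 2: Two ways of anchoring.* We claim that
$$f_K(U)\le\int_0^\infty\sum_{Q\in\mathcal Q_\theta}X_Q(U)\,d\theta,\qquad 2f_K(U)\le\int_0^\infty\sum_{Q\in\mathcal Q_\theta}Y_Q(U)\,d\theta. \tag{5}$$

For the first inequality, take the parent edge of every non-root node of $U$. These edges anchor $U$. If $v$ is incident to a heavy one, then $S_v$ meets $U$.

For the second inequality, give the root of $K$ a virtual parent outside $U$, joined to it at cost 0. Call the components of $K[U]$ *runs*. For a run $R$, let $a(R)$ be the parent of its highest node. A *lower neighbor* of $R$ is a node outside $U$ whose parent is in $R$. For $v\notin U$, let $d(v)$ be the largest cost of an edge from $v$ to a child in $U$, or 0 if there is none. If $R$ has lower neighbors, let $b(R)$ be one that maximizes $d$.

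Color the nodes outside $U$ with colors 1 and 2 so that $a(R)$ and $b(R)$ always differ. This can be done from the top down, since a node equals $b(R)$ for at most one $R$, and $a(R)$ is its proper ancestor.

For $i=1,2$, let $F_i$ contain all edges inside runs and one *exit* edge for each run $R$. If $R$ has no lower neighbor, the exit goes to $a(R)$. Otherwise it goes to whichever of $a(R)$ and $b(R)$ has color $i$. After the virtual edge is dropped, both sets anchor $U$.

Fix $\theta$. Call a component of $Q[U]$ *terminal* if there is no path $u,v,w$ going down in $Q$ with $u$ in that component, $v\notin U$ and $w\in U$. Let $B_Q$ be the number of terminal components. Let $A_Q$ be the number of nodes $v\in Q\setminus U$ with $d(v)>\theta$, so that $X_Q(U)=|U\cap Q|+A_Q$.

We count the pairs $(v,i)$ such that $v$ is incident to a heavy edge of $F_i$. At most $\sum_Q2|U\cap Q|$ pairs have $v\in U$. At most $\sum_QA_Q$ pairs have $v\notin U$ of color $i$ with $d(v)>\theta$. For each remaining pair, choose a heavy edge $e\in F_i$ at $v$. It is the exit of some run $R$, and there are two cases:

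- If $v$ has color $i$, then $d(v)\le\theta$, so $e$ is the parent edge of $v$. Thus $v=b(R)$, and every lower neighbor of $R$ has $d\le\theta$.
- If $v$ does not have color $i$, then $R$ has no lower neighbor and $v=a(R)$.

In both cases the component of $Q[U]$ containing the endpoint of $e$ in $R$ is terminal, where $Q\in\mathcal Q_\theta$ contains $e$. The run $R$ determines the pair $(v,i)$, so different pairs give different terminal components. The total number of pairs is therefore at most
$$\sum_Q\big(|U\cap Q|+X_Q(U)+B_Q\big). \tag{6}$$

To bound $B_Q$, call $v\in U\cap Q$ a *witness* if it is a leaf of $Q$, or if its preferred child $w$ has $S_w\cap U=\emptyset$. The number of witnesses is exactly
$$|U\cap L_Q|+\sum_{v\in Q}[I_v\cap U\ne\emptyset]-X_Q(U).$$
Start at the highest node of a terminal component and follow preferred children while they are in $U$. The last node reached is a witness. Assign it to the component, and note that it lies on the chain of the component's highest node.

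Every side chain with $J\subseteq U$ also contains a witness: $z_\ell$ if $z_\ell\in U$, and $z_{\ell-1}$ otherwise. This witness is in the same component of $Q[U]$ as $z_0$. The highest node of that component is therefore on another chain, so the witness has not been assigned.

It follows that $B_Q+\sum_J[J\subseteq U]$ is at most the number of witnesses. Hence (6) is at most $\sum_QY_Q(U)$. Integrating over $\theta$ bounds $p(F_1)+p(F_2)$ and proves (5).

*Step 3: The potential.* By (5), the function
$$\Gamma(U)=\frac1{13}\int_0^\infty\sum_{Q\in\mathcal Q_\theta}\big(3X_Q(U)+5Y_Q(U)\big)\,d\theta$$
satisfies $\Gamma\ge f_K$. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. Obtain $\Psi$ from $\Gamma$ by replacing each $[S\cap U\neq\emptyset]$ with $H_{|S\cap U|}$ and each $[J\subseteq U]$ with $[J\subseteq U]/|J|$. The cardinality terms stay as they are.

Both $H_{|S\cap U|}$ and $-[J\subseteq U]$ are submodular in $U$, so $\Psi$ is submodular. Checking term by term gives
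$$\sum_{v\in U}\big(\Psi(U)-\Psi(U-v)\big)=\Gamma(U). \tag{7}$$
Since $\Psi(\emptyset)=0$ and $\Gamma\ge0$, induction on $|U|$ in (7) shows that $\Psi\ge0$.

Define $\Phi_K(U)=\min\{\Psi(U'):U\subseteq U'\subseteq V(K)\}$. This function is monotone, vanishes at $\emptyset$, and has the stated integrality. It is submodular: apply the submodularity of $\Psi$ to the minimizers for two given sets.

To prove (2), let $U'$ be a minimizer for $U$. For $v\in U$ we have
$$\Phi_K(U)-\Phi_K(U-v)\ge\Psi(U')-\Psi(U'-v).$$
For $v\in U'\setminus U$, minimality gives $0\ge\Psi(U')-\Psi(U'-v)$. Summing over $U'$ and using (7), the left side of (2) is at least $\Gamma(U')\ge f_K(U')\ge f_K(U)$.

*Step 4: The value on the whole tree.* By (4), inequality (3) follows if every $Q$ satisfies $3x+5y\le19|Q|$, where
$$x=\sum_{v\in Q}H_{|S_v|},\qquad y=|Q|+|L_Q|+\sum_{v\in Q}H_{|I_v|}-\sum_J\frac1{|J|}.$$

We distribute $x$ and $y$ among the chains. Each chain takes its own share of $|Q|+|L_Q|$ and, if it is a side chain, its term $-1/|J|$. To distribute $H_{|S_v|}$ and $H_{|I_v|}$, start with the members of the set that lie on the chain of $v$, and charge their harmonic number to that chain. Then add the other children of $v$ one at a time, charging each increase to the side chain starting at that child.

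The increases for $S_v$ are at most $1/3$. Those for $I_v$ are at most $1/4$, except that the first is $1/3$ when $v$ is the highest node of its chain. In that case we charge the extra $1/12$ to the chain of $v$. Set $\beta=1$ for a chain whose highest node is branching, and $\beta=0$ otherwise.

A side chain with $\ell\ge2$ nodes thus receives shares
$$x'\le\frac32(\ell-1)+1+\frac13,\qquad y'\le \ell+1+3+\frac{11}{6}(\ell-2)+\frac14-\frac1\ell+\frac{\beta}{12}.$$
Its *excess* $\Delta=12(3x'+5y'-19\ell)$ satisfies
$$\Delta\le 29-4\ell-\frac{60}{\ell}+5\beta=-3-\frac{4(\ell-3)(\ell-5)}{\ell}+5\beta .$$
A side chain with one node has $x'\le4/3$ and $y'\le11/4$, so $\Delta\le-15$. The main chain has $\ell\ge2$ and lacks the terms $\frac13$, $\frac14$ and $-\frac1\ell$, so $\Delta\le2-4\ell+5\beta<0$.

Hence a side chain has $\Delta\le5\beta-2$ if $\ell=4$, and $\Delta\le5\beta-3$ otherwise. Only side chains with $\beta=1$ can have positive excess.

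Take such a chain, and let $v$ be its lowest branching node. The preferred child of $v$ is not branching. By the preference rule, no child of $v$ is branching, and the preferred child has a longest path. So any side chain starting at a child of $v$ has $\beta=0$ and is strictly shorter than the chain of $v$. Pair the chain of $v$ with one of these. Different chains get different partners.

At most one chain in a pair has four nodes, so the pair has total excess at most $5-2-3=0$. All unpaired chains have negative excess. This proves (3). ■

## III. APPROXIMATION ALGORITHM

In this section we approximate grouped instances within $\rho+2/q$, where $\rho=19/13$, in $O(s\log s)$ time. We use the constants
$$h=16qW,\qquad k=2h,\qquad Z=13\,k!,\qquad \delta=\frac1{4qk^2W}.$$

We may assume that $N\ge k$. Otherwise take $k$ disjoint copies of the instance and merge the copies of one group. A solution of the new instance consists of one solution per copy, and the best of these has an approximation factor at least as good.

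From now on $OPT$ is the optimum of the grouped instance. In any solution, every group has a node of power at least 1, so $OPT\ge N$.

### A. Local Search

Add to each group a new node, its *hub*, joined to the other members by edges of cost 0. Call the resulting graph $G^+$.

A *pattern* is a rooted tree $K$ with at most $k$ nodes, together with a map into $G^+$ that sends edges to edges and a set of *marked* nodes whose images lie in distinct groups. The map need not be injective. Edges of $K$ inherit their costs, and nodes their groups, from their images. The image of an edge set $F\subseteq E(K)$ has power at most $p(F)$.

The algorithm keeps a list of patterns that together meet every group. For a pattern $K$ in the list, let $U_K$ be the set of its nodes whose groups are met by no earlier pattern. Define
$$\phi_K(U)=\Phi_K(U)+2W\,[\text{the root of }K\text{ is in }U].$$
This function is monotone and submodular. The *potential* of the list is $\sum_K\phi_K(U_K)$.

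If $K$ is the first pattern that meets a group $g$, the *price* of $g$ is
$$\pi(g)=\sum_{v\in U_K,\ v\text{ in }g}\big(\phi_K(U_K)-\phi_K(U_K-v)\big).$$
Prices are multiples of $1/Z$, and monotonicity and submodularity give $0\le\pi(g)\le\phi_K(U_K)\le4kW$.

The price of a pattern is the total price of its marked groups. A pattern $K$ is *profitable* if its price exceeds $\rho\,p(K)+2W$. A *packing* is a family of profitable patterns in which no group is marked twice. Figure 1 gives the algorithm.

> **Input:** Grouped instance with $N\ge k$ groups
> **Output:** Edge set connecting the groups
>
> 1. Start the list with one single-node pattern for each group.
> 2. Compute the prices and an inclusion-maximal packing $\mathcal P$.
> 3. If $|\mathcal P|\ge\delta N$, put $\mathcal P$ at the front of the list and go to 2.
> 4. For each $K$ in the list, take the image of a minimum-power set anchoring $U_K$, omitting hub edges.
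> 5. Add edges between different components until the groups are connected.

Fig. 1. The local search algorithm.

*Lemma 2:* Step 2 is executed at most $1+2WZ/\delta$ times.

*Proof:* When $\mathcal P$ is inserted, each old set $U_K$ loses all its nodes in groups marked by $\mathcal P$, and possibly others. By monotonicity and submodularity, the potential of the old patterns falls by at least the total price of $\mathcal P$. By (3), each new pattern $K$ adds at most $\rho\,p(K)+2W$, which is below its price by at least $1/Z$. So the potential falls by at least $\delta N/Z$. It starts at $2WN$ and is never negative. ■

*Lemma 3:* The output has power at most $(\rho+2/q)\,OPT$.

*Proof:* We compare both quantities with the final sum of prices.

Call a group a *base* if it contains the root of a listed pattern $K$ and this root is in $U_K$. After Step 4, every group is connected to a base. This follows by induction along the list. A node of $K$ outside $U_K$ lies in a group met earlier, and a node of $U_K$ is joined to such a node or to a root in a base.

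Step 5 therefore adds fewer edges than there are bases, and each raises the power by at most $2W$. By (2), the output has power at most
$$\sum_K\Big(f_K(U_K)+2W\,[\text{the root of }K\text{ is in }U_K]\Big)\le\sum_g\pi(g). \tag{8}$$

Now take an optimal solution with $N-1$ edges, and join each of its endpoints to the hub of its group. This gives a tree in $G^+$ that contains all hubs, has power $OPT$, and has fewer than $3N$ edges. Root it anywhere.

While at least $h$ edges remain, choose a lowest node with at least $h$ edges below it. Each branch at this node has at most $h$ edges, so we can cut off some branches with between $h$ and $2h-1$ edges in total. Together with the remainder, this splits the edges into rooted subtrees $K_1,\dots,K_t$ with at most $k$ nodes each, where $t\le3N/h+1\le4N/h$. Every node is a non-root node of at most one subtree, so
$$\sum_ip(K_i)\le OPT+tW .$$

Consider the last packing $\mathcal P$. It marks fewer than $k\delta N$ groups, of total price at most $4k^2W\delta N=N/q$. For each other group, mark its hub in one subtree $K_i$ that contains it. None of the resulting patterns is profitable, because $\mathcal P$ is maximal. Therefore
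$$\sum_g\pi(g)\le\frac Nq+\sum_i\big(\rho\,p(K_i)+2W\big)\le\frac Nq+\rho\,OPT+4tW\le\rho\,OPT+\frac{2N}q .$$
The lemma follows from (8) and $N\le OPT$. ■

### B. Finding a Maximal Packing

There may be $s^{\Omega(k)}$ patterns, so we cannot list them. We use the following result of Naor, Schulman, and Srinivasan [16]. For fixed $k$ and any set of $N\ge k$ elements, one can deterministically construct, in $O(N\log N)$ time, $O(\log N)$ colorings with $k$ colors such that every subset of at most $k$ elements gets distinct colors under one of them.

*Lemma 4:* Given the prices, a maximal packing can be found deterministically in $O(s\log s)$ time.

*Proof:* Apply the cited result to the groups, and make one pass for each coloring. A group becomes *used*, for this and all later passes, when a pattern marking it joins the packing. During a pass, a pattern is *admissible* if its marked groups are unused and have distinct colors.

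The pass adds profitable admissible patterns until none remains. The final packing is maximal, since a pattern that could still be added would have been admissible at the end of some pass. We show that a pass takes $O(s)$ time.

The *signature* of a pattern records

- the image of its root and its number of nodes,
- the set of colors of its marked groups and its price, and
- its total power and the power of its root.

Prices are bounded multiples of $1/Z$, and powers are bounded integers. So there are $O(1)$ possible signatures for each node of $G^+$. The signature determines whether a pattern is profitable.

Take two admissible patterns with disjoint color sets and at most $k$ nodes in total, whose roots map to the ends of an edge $e$ of $G^+$. Making the second root a child of the first gives an admissible pattern. Its signature depends only on $e$ and the two signatures, because the only powers that change are those of the two roots, each raised to at least $c(e)$. Record every such way of combining two signatures as a *rule*. There are $O(s)$ rules. Conversely, every admissible pattern with at least two nodes arises by a rule, as we see by cutting an edge at its root.

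Call a signature *live* if some admissible pattern has it. The signature of an unmarked single node is always live, and that of a marked single node is live until its group is used. Any larger signature is live exactly when some rule producing it has two live inputs. We can thus compute the live signatures in $O(s)$ time, in order of the number of nodes. For each signature we keep a doubly linked list of the rules that produce it from live inputs. We also keep a list of the live profitable signatures.

While the latter list is nonempty, take a signature from it and unfold rules to obtain a pattern, in $O(1)$ time. Add the pattern to the packing and declare its marked groups used. This kills the marked single-node signatures in these groups. When a signature dies, remove from their lists all rules that have it as an input. A signature whose list becomes empty dies in turn.

No signature revives during a pass, so each signature and each rule is removed at most once. The pass therefore takes $O(s)$ time. ■

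*Proof of Theorem 1:* By Lemma 2 there are $O(1)$ rounds. Each adds at most $N$ patterns, since a profitable pattern marks at least one group. The list thus has $O(N)$ patterns of constant size. For each pattern, $\Phi_K$ is computed from its definition, and a minimum-power anchoring set by enumeration, in constant time. So the prices and Steps 4 and 5 take $O(s)$ time.

By Lemmas 3 and 4, the algorithm has factor $19/13+2/q$ and runs in $O(s\log s)$ time. Lemma 1 with a sufficiently large $q=O(1/\varepsilon)$ completes the proof. ■

Remark. Our bound on the constant in the running time is doubly exponential in $(1/\varepsilon)\log(1/\varepsilon)$, and we have not implemented the algorithm. We do not know whether the same factor can be reached in near-linear time with polynomial dependence on $1/\varepsilon$.
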